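# Learning from Pseudo-Labels in Single-Positive Multi-Label Learning: A Proof by Counting Error Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-positive multi-label learning (SPMLL), each example reveals one relevant label, and the remaining labels are commonly filled in with pseudo-labels. Liu et al. (2023) state a sample complexity bound for this procedure and argue by a Chernoff bound and random swaps between two samples. In this paper, both steps are replaced by one application of linearity of expectation. The proof is self-contained and includes the required growth bound. The printed theorem cannot be proved literally, because it is false. Its proof uses two unstated assumptions: the learner fits the pseudo-labels exactly, and all instance-label pairs are independent. Under these assumptions we obtain the printed bound with every constant unchanged. We show by counterexamples that neither assumption can be dropped, and we prove corrected bounds that hold without them.

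## 1. Introduction

Multi-label learning predicts a set of relevant labels for each instance. Since complete annotation is expensive, SPMLL asks for only one positive label per training example (Cole et al., 2021). A common approach is to generate pseudo-labels for the other classes and run empirical risk minimization (ERM) on the result.

Liu et al. (2023) ask when this succeeds. Their main result, Theorem 4.1, gives an explicit sample size when each pseudo-label is wrong with probability at most $\xi<1$. The proof passes to a second sample by a Chernoff bound and averages over a group of swaps. It then sorts pairs of observations into three types, maximizes a binomial sum, and inverts an inequality involving both $n$ and $\log n$.

Our argument is the following. Call $I\subseteq\{1,\dots,N\}$ an *error set* of a sample if some hypothesis errs at exactly the positions in $I$. Suppose a hypothesis with error probability at least $p$ fits the sample. Redraw the observations in $I$. With probability at least $p^{|I|}$, that hypothesis now has error set $I$. Redrawing does not change the law of the sample, so summing over $I$ gives

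$$
(1+p)^N\,\Pr(\text{such a hypothesis exists})\le \mathbb E[\text{number of error sets}].
$$

The right side is polynomial in $N$, and learnability follows. The paper makes two contributions:

- We give a short proof of the bound of Liu et al., with its printed constants, in the setting that their proof uses (Theorem 4.1(a)).
- We show that the printed statement fails outside that setting (Proposition 5.1). The same counting idea gives valid replacements, including one for their companion theorem.

## 2. Related Work

The proof of Liu et al. (2023) adapts the analysis of superset labels by Liu & Dietterich (2014). That analysis follows the double-sample method (Vapnik & Chervonenkis, 1971; Blumer et al., 1989). A shorter route first compares the true risk with the weakly supervised risk (Cour et al., 2011) and then invokes a realizable generalization bound, as in Wang et al. (2023). We borrow the risk comparison. The generalization bound contains the main difficulty, so we prove it.

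The double-sample method has been refined in several ways. Catoni (2004) and Leboeuf et al. (2021) improve its constants by varying the size of the second sample. The closest and simplest argument we know is in Portier (2026). For sets that miss the sample, it replaces the Chernoff step by an exponential moment. It then introduces random swaps and evaluates their effect on each joint pattern of the two samples. We also use fresh observations, but we need no random signs and no analysis of joint patterns. As a result, we count patterns on $N$ points instead of $2N$. Hanneke & Shaeiri (2026) count subsamples against error patterns in a related way, to obtain a leave-one-out bound for bagging.

The growth bound in Lemma A.2 and its induction are classical (Natarajan, 1989; Haussler & Long, 1995). Learnability under noise below $1/2$ is also classical (Angluin & Laird, 1988; Massart & Nédélec, 2006). The step we have not seen elsewhere is the resampling count in Lemma A.1, together with its weighted form (6).

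## 3. Preliminaries

### 3.1. Multi-Label Learning

Let $\mathcal Y=\{0,1\}^c$ with $c\ge2$, and let $\mathcal H$ be a class of maps $\mathcal X\to\mathcal Y$. The Hamming risk is

$$
\mathcal R(h)=\frac1c\sum_{j=1}^c\Pr\big(h^j(x)\ne y^j\big).
$$

A set $S\subseteq\mathcal X$ is *shattered* if $\mathcal H|_S$ contains a product $\prod_{x\in S}A_x$ of two-element sets $A_x\subseteq\mathcal Y$. The Natarajan dimension $d$ is the largest size of a shattered set.

Throughout, $1\le d<\infty$, $\epsilon,\delta\in(0,1)$, and logarithms are natural. As usual, the events and suprema considered are assumed measurable. For $\theta>0$, put

$$
n_0(\theta)=\frac{4}{\theta\epsilon}\left(d\Big(\log(4d)+2c\log c+\log\frac1{\theta\epsilon}\Big)+\log\frac1\delta+1\right).
$$

### 3.2. Single-Positive Multi-Label Learning

An example $(x,y)$ comes with an observed positive index $\gamma$ and a pseudo-label vector $l\in\mathcal Y$, where $y^\gamma=l^\gamma=1$. The training data contain $nc$ instance-label pairs, $n$ for each label. We distinguish two ways of drawing them.

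- **Instance sampling.** We draw $n$ independent examples, and each supplies $c$ pairs $(x_i,l_i^j)$. Liu et al. pose the problem in this model.
- **Pair sampling.** All $nc$ pairs are independent, and those for label $j$ are distributed as $(x,l^j)$. Their proof works in this model. Its Eq. (24) needs the law to be unchanged when any subset of the pairs is exchanged with an independent copy, which forces independence.

ERM minimizes the number of pairs on which the prediction differs from the pseudo-label. A hypothesis is *consistent* if this number is zero. The event bounded by Liu et al., defined in their Eq. (23), is that some consistent hypothesis has risk at least $\epsilon$.

## 4. Learnability from Pseudo-Labels

### 4.1. Small Unreliability Degree Condition

The *unreliability degree* is the least $\xi$ such that, almost surely,

$$
\Pr(l^j\ne y^j\mid x,y)\le\xi\qquad\text{for all }j.
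$$

Let $\theta_1=c\log\frac2{1+\xi}$. The sample size printed by Liu et al. is $n_0(\theta_1)$.

**Theorem 4.1.** *Let $\xi<1$, and assume one of the following:*

*(a) pair sampling, with $\theta=\theta_1$;*

*(b) instance sampling, with $0<\theta\le2(1-\xi)$;*

*(c) instance sampling, with $l^1,\dots,l^c$ independent given $(x,y)$ and $0<\theta\le2(1-\xi^c)$.*

*If $n>n_0(\theta)$, then with probability at least $1-\delta$ every consistent $h\in\mathcal H$ has $\mathcal R(h)<\epsilon$.*

Appendix A.1 contains the proof. Part (a) is the statement addressed by the original proof, for all values of its parameters.

Parts (b) and (c) allow the labels to share their instances. They still give the printed sample size when $c=2$ in (b), and when $\theta_1\le1.9$ in (c). The first claim follows from $\log\frac2{1+\xi}\le1-\xi$. For the second, $\xi\le(\frac{1+\xi}2)^2$ gives $\xi^c\le e^{-2\theta_1}$, and concavity gives $\theta\le2(1-e^{-2\theta})$ on $[0,1.9]$.

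### 4.2. Non-Zero Minimum Positive Label Sampling Probability Condition

Suppose that $\Pr(\gamma=j\mid x,y)\ge\tau>0$ whenever $y^j=1$, and let $\theta_2=c\log\frac2{2-\tau}$. Write $|y|$ for the number of positive entries of $y$. The false-negative risk is

$$
\mathcal R^-(h)=\frac1c\sum_{j=1}^c\Pr\big(h^j(x)=0,\ y^j=1\big).
$$

**Theorem 4.2.** *Under instance sampling with $n>n_0(\theta_2)$, the following holds with probability at least $1-\delta$. Every $h\in\mathcal H$ with $h^{\gamma_i}(x_i)=1$ for all $i$ has $\mathcal R^-(h)<\epsilon/2$. If such an $h$ also satisfies $\mathbb E|h(x)|\le\mathbb E|y|$, then $\mathcal R(h)<\epsilon$.*

Appendix A.2 contains the proof. The sample size is the one printed in Theorem 4.2 of Liu et al. Some condition on predicted positives is needed, because positive observations never rule out the all-ones classifier. Ours is in the spirit of the expected-positive regularizer of Cole et al. (2021).

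## 5. The Role of the Assumptions

**Proposition 5.1.**

*(i) Under instance sampling with $\xi=0$, no $\theta>4$ makes $n>n_0(\theta)$ sufficient for all $\epsilon$ and $\delta$. This holds even if $\mathcal H$ contains the target, and however ERM breaks ties. In particular, the printed Theorem 4.1 of Liu et al. fails for every $c\ge6$.*

*(ii) In both sampling models and for every $\xi\in[1/2,1)$, ERM can fail at arbitrarily large sample sizes, even if $\mathcal H$ contains the target.*

*(iii) The condition $\tau>0$ alone does not control the Hamming risk of a consistent ERM.*

Appendix A.3 contains the examples. By (i), the range of $\theta$ in Theorem 4.1(b) and (c) is optimal at $\xi=0$ up to a factor of two. By (ii), a general guarantee for an ERM that need not be consistent requires $\xi<1/2$. Such a guarantee holds throughout that range.

**Proposition 5.2.** *Assume instance sampling, $\xi<1/2$, and $\mathcal R(h^*)=0$ for some $h^*\in\mathcal H$. If $n>n_0\big((1-2\xi)^2/4\big)$, then with probability at least $1-\delta$ every empirical risk minimizer has risk below $\epsilon$.*

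Appendix A.4 contains the proof.

## 6. Conclusion

Learnability from pseudo-labels follows from counting the error sets of a partly redrawn sample. The count recovers the bound of Liu et al. (2023) under the assumptions their proof uses. It also gives corrected bounds for labels that share an instance and for learners that do not fit the pseudo-labels exactly.

## References

Angluin, D. and Laird, P. Learning from noisy examples. *Machine Learning*, 2(4):343–370, 1988.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

Catoni, O. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

Cole, E., Mac Aodha, O., Lorieul, T., Perona, P., Morris, D., and Jojic, N. Multi-label learning from single positive labels. In *CVPR*, pp. 933–942, 2021.

Cour, T., Sapp, B., and Taskar, B. Learning from partial labels. *Journal of Machine Learning Research*, 12:1501–1536, 2011.

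Hanneke, S. and Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

Haussler, D. and Long, P. M. A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A*, 71(2):219–240, 1995.

Leboeuf, J.-S., LeBlanc, F., and Marchand, M. Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062, 2021.

Liu, B., Xu, N., Lv, J., and Geng, X. Revisiting pseudo-label for single-positive multi-label learning. In *ICML*, PMLR 202, 2023.

Liu, L. and Dietterich, T. G. Learnability of the superset label learning problem. In *ICML*, pp. 1629–1637, 2014.

Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Annals of Statistics*, 34(5):2326–2366, 2006.

Natarajan, B. K. On learning sets and functions. *Machine Learning*, 4(1):67–97, 1989.

Portier, F. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

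Shtarkov, Y. M. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

Vapnik, V. N. and Chervonenkis, A. Y. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

Wang, K., Tsamoura, E., and Roth, D. On learning latent models with multi-instance weak supervision. In *NeurIPS*, 2023.

## A. Appendix

### A.1. Proof of Theorem 4.1

Let $Z=(Z_1,\dots,Z_N)$ have independent entries, not necessarily identically distributed. Suppose that whether $h$ *errs at position $i$* depends only on $h$, $i$ and $Z_i$, and let $p_i(h)$ be the probability of this event. A set $I\subseteq[N]=\{1,\dots,N\}$ is an *error set* of a sample if some $h\in\mathcal H$ errs at exactly the positions in $I$.

**Lemma A.1.** *Suppose every sample has at most $M$ error sets. Let $E$ be the event that some $h\in\mathcal H$ with $\sum_ip_i(h)\ge Np$ makes no error on $Z$. Then $\Pr(E)\le M2^{-Np}$.*

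*Proof.* Let $Z^I$ be $Z$ with the entries in $I$ replaced by independent copies. Let $W$ be the number of sets $I$ such that $I$ is an error set of $Z^I$. Each $Z^I$ has the law of $Z$, so

$$
\mathbb EW=\sum_I\Pr(I\text{ is an error set of }Z)\le M.
$$

Now fix $Z\in E$ and a witness $h$. If $h$ errs on all the redrawn entries, its error set on $Z^I$ is exactly $I$. Since $1+u\ge2^u$ on $[0,1]$,

$$
\mathbb E[W\mid Z]\ge\sum_I\prod_{i\in I}p_i(h)=\prod_i\big(1+p_i(h)\big)\ge2^{Np}.
$$

Hence $2^{Np}\Pr(E)\le\mathbb EW\le M$. ∎

**Lemma A.2.** *Let $B=\binom{2^c}2$ and $0<s\le1$. If $F\subseteq\mathcal Y^N$ has Natarajan dimension at most $k$, then $|F|\le(B/s)^k(1+s)^N$.*

*Proof.* If $N=0$ or $k=0$, then $|F|\le1$. Otherwise, let $F'$ be the projection of $F$ onto the first $N-1$ coordinates. For each two-element set $\{a,b\}\subseteq\mathcal Y$, let $F_{ab}=\{v:(v,a),(v,b)\in F\}$.

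A prefix with $r$ extensions lies in $\binom r2\ge r-1$ of these sets, so $|F|\le|F'|+\sum_{\{a,b\}}|F_{ab}|$. Adding the last coordinate to a set shattered by $F_{ab}$ gives a set shattered by $F$. Thus $F_{ab}$ has dimension at most $k-1$, and induction on $N$ gives

$$
|F|\le\big((B/s)^k+B(B/s)^{k-1}\big)(1+s)^{N-1}=(B/s)^k(1+s)^N.\qquad∎
$$

*Proof of Theorem 4.1.* On a fixed sample, the error set of $h$ will be determined by its values at the $N$ sampled instances. These value vectors form a family of dimension at most $d$, since two positions holding the same instance cannot be shattered together. For $0<p\le1$, apply Lemma A.2 with $s=p/6$. Since $B\le4^c/2$ and $\log2-\frac16>\frac12$, Lemma A.1 gives

$$
\Pr(E)\le M2^{-Np}\le\left(\frac{3\cdot4^c}{p}\right)^de^{-Np/2}.\tag{1}
$$

It remains to choose $p$ so that every $h$ with $\mathcal R(h)\ge\epsilon$ has $\sum_ip_i(h)\ge Np$. Given $(x,y)$, a wrong prediction contradicts its pseudo-label with probability at least $1-\xi$. Therefore

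$$
\frac1c\sum_j\Pr\big(h^j(x)\ne l^j\big)\ge(1-\xi)\epsilon.\tag{2}
$$

**(a)** The observations are the $N=nc$ pairs, and an error is a disagreement with the pseudo-label. By (2) and $\log\frac2{1+\xi}\le1-\xi$, we may take $p=\theta\epsilon/c$.

**(b)** The observations are the $N=n$ examples, and an error means $h(x)\ne l$. Its probability is at least the left side of (2), so we may take $p=\theta\epsilon/2$.

**(c)** Use the same observations as in (b). If $h(x)$ has $w$ wrong coordinates, its conditional error probability is at least $1-\xi^w\ge\frac wc(1-\xi^c)$. Taking expectations shows that we may again take $p=\theta\epsilon/2$.

Substitute these choices into (1). We have $4^c\le c^{2c}$ and $c4^c\le2c^{2c}$ for $c\ge2$. So in all three cases

$$
M2^{-Np}\le\left(\frac{6c^{2c}}{\theta\epsilon}\right)^de^{-n\theta\epsilon/4}<\left(\frac3{2d}\right)^d\frac\delta e<\delta,\tag{3}
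$$

where the middle inequality is exactly the condition $n>n_0(\theta)$. ∎

### A.2. Proof of Theorem 4.2

Say that $h$ errs on an example if $h^\gamma(x)=0$. The events $\{\gamma=j\}$ are disjoint, so

$$
\Pr\big(h^\gamma(x)=0\big)=\sum_j\Pr\big(\gamma=j,\ h^j(x)=0\big)\ge c\tau\,\mathcal R^-(h).\tag{4}
$$

Since $\theta_2\le c\tau$, a hypothesis with $\mathcal R^-(h)\ge\epsilon/2$ errs with probability at least $p=\theta_2\epsilon/2$. If $p>1$, no such hypothesis exists. Otherwise (1) and (3) apply with $N=n$ and give the first claim. The second claim follows from

$$
\mathcal R(h)=2\mathcal R^-(h)+\frac{\mathbb E|h(x)|-\mathbb E|y|}c.\qquad∎\tag{5}
$$

### A.3. Proof of Proposition 5.1

**(i)** Let $\mathcal X=\{a,b\}$ with $\Pr(x=b)=\epsilon$, and let $\mathcal H=\{h_0,h_1\}$. Both hypotheses predict all ones at $a$, while

$$
h_0(b)=(1,0,\dots,0),\qquad h_1(b)=(0,1,\dots,1).
$$

The target is one of the two, $l=y$, and $\gamma$ is a uniformly chosen positive index. Thus $d=1$ and $\xi=0$.

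With probability $(1-\epsilon)^n$ the sample omits $b$, and it then has the same law under both targets. So for one of the targets, ERM returns the other hypothesis with probability at least $\frac12(1-\epsilon)^n$. That hypothesis has risk $\epsilon$.

Given $\theta>4$, fix $\epsilon$ so small that $\kappa=-4\log(1-\epsilon)/(\theta\epsilon)<1$. Take $n=\lfloor n_0(\theta)\rfloor+1$ and let $\delta\to0$. Then $\frac12(1-\epsilon)^n=\Theta(\delta^\kappa)$, which eventually exceeds $\delta$. Finally, $\theta_1=c\log2>4$ when $c\ge6$.

**(ii)** Take a single instance with $y=(1,0)$, and let $\mathcal H=\{(1,0),(1,1)\}$. Let $l=(1,1)$ with probability $\xi$, and $l=y$ otherwise. The two sampling models coincide here. For every odd $n$, ERM returns $(1,1)$ with probability at least $1/2$, and this hypothesis has risk $1/2$.

**(iii)** In the same example, let $l=(1,1)$ always. Then $\tau=1$, and ERM always returns a consistent hypothesis of risk $1/2$. ∎

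### A.4. Proof of Proposition 5.2

We first give a weighted form of the count in Lemma A.1. Let $Z_1,\dots,Z_n$ be i.i.d. Let $f_h$ be $[0,1]$-valued functions that produce at most $M$ vectors $f_h(Z)=(f_h(Z_i))_i$ on any sample. Put

$$
w_I(v)=\prod_{i\in I}v_i\prod_{i\notin I}(1-v_i),
$$

so that $\sum_Iw_I(v)=1$. Expanding the product below and using that $Z^I$ has the law of $Z$, we get

$$
\begin{aligned}
\mathbb E\sup_h\prod_i\big(1-f_h(Z_i)+\mathbb Ef_h\big)
&=\mathbb E\sup_h\sum_I\mathbb E\big[w_I(f_h(Z^I))\mid Z\big]\\
&\le\mathbb E\sum_I\sup_hw_I(f_h(Z))\le M.
\end{aligned}\tag{6}
$$

The last step bounds each supremum by a sum over the at most $M$ vectors. This is the familiar finite-class bound for the sum of Shtarkov (1987).

Now let $\beta=1-2\xi$ and $\theta=\beta^2/4$. For an example $(x,y,l)$, define

$$
D_h=\frac1c\sum_j\Big(\mathbf 1(h^j(x)\ne l^j)-\mathbf 1(y^j\ne l^j)\Big),\qquad u_h=e^{-\beta D_h/2}\in(0,2).
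$$

Only coordinates with $h^j(x)\ne y^j$ contribute to the sum. Each contributes $\pm1$, with mean at least $\beta$ given $(x,y)$. Hence $\mathbb ED_h\ge\beta\mathcal R(h)$ and $\mathbb ED_h^2\le\mathcal R(h)$. The inequality $e^{-v}\le1-v+v^2$ for $|v|\le1$ then gives $\mathbb Eu_h\le1-\theta\mathcal R(h)$.

Take $f_h=1-u_h/2$, and suppose an empirical risk minimizer $h$ has $\mathcal R(h)\ge\epsilon$. Comparison with $h^*$ gives $\sum_iD_h(Z_i)\le0$ almost surely, so $\prod_iu_h(Z_i)\ge1$. By the AM–GM inequality, the product in (6) for this $h$ is

$$
\prod_i\frac{u_h(Z_i)+(2-\mathbb Eu_h)}2\ge\prod_i\sqrt{u_h(Z_i)(1+\theta\epsilon)}\ge2^{n\theta\epsilon/2}.
$$

By (6) and Markov's inequality, such a minimizer exists with probability at most $M2^{-np}$, where $p=\theta\epsilon/2$. The vector $f_h(Z)$ is determined by the values $h(x_i)$, so $M$ is bounded as in (1). Inequality (3) then shows that this probability is below $\delta$. ∎
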